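# An optimal algorithm for the weighted lexicographic rectilinear 2-center problem in the plane, and hardness in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the weighted lexicographic rectilinear 2-center problem in the plane in $O(n\log n)$ time, which is optimal in the algebraic computation tree model even if only the centers are to be reported. In $\mathbb R^d$ with the $l_\infty$ norm the algorithm takes $2^{O(d)}n\log n$ time. When $d$ is part of the input, we prove that the problem is NP-hard with two centers and W[1]-hard in $d$ with three. The non-lexicographic problem reaches each of these thresholds only with one more center.

## 1 Introduction

The input of the *weighted lexicographic $k$-center problem with $l_\infty$ norm* (the *lex$k$-center problem*) consists of customers $p_i=(p_{i1},\dots,p_{id})\in\mathbb R^d$ with weights $\omega_i>0$, for $i=1,\dots,n$. A set $X$ of at most $k$ centers in $\mathbb R^d$ has the *radii vector* $r(X)$ given by

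$$r_i(X)=\min_{x\in X}\|p_i-x\|_\infty .$$

Let $q$ sort a multiset in non-increasing order, and put $Q(r)=q(\{\omega_1r_1,\dots,\omega_nr_n\})$. We seek a set $X$ for which $Q(r(X))$ is smallest in the lexicographic order $\le_L$. An optimum exists by compactness. Thus every customer uses the nearest facility, and we serve the worst-off customer as well as possible, then the second worst-off, and so on (Ogryczak [O97]). The ordinary $k$-center problem minimizes only the first entry of $Q$. In the plane, a linear change of coordinates turns the rectilinear ($l_1$) version into the $l_\infty$ version.

Halman [H03] solved the planar lex1-center problem in $O(n)$ time and outlined an $O(d^2n)$ algorithm in $\mathbb R^d$. So with one center, the lexicographic requirement adds little to the cost of finding a solution. We ask whether this remains true for several centers.

The ordinary problem is well understood. Two centers can be found in linear time in the plane (Drezner [D87]; Ko and Ching [KC92] with weights). For unit weights and unbounded $d$, Megiddo [M90] showed that the problem is polynomial for two centers and NP-hard for three. Cabello et al. [CGKMR11] solved it for three centers in $O(6^ddn\log(dn))$ time, and proved it W[1]-hard in $d$ for four.

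For the lexicographic problem with $k\ge2$ we know of no earlier bound that improves on the following enumeration. Confine the centers to the bounding box of the customers. Cut the resulting box in $\mathbb R^{kd}$ by all hyperplanes on which two of the functions $\pm\omega_i(p_{ij}-x_j)$, $x\in X$, agree. The objective is affine on each cell, so some vertex is optimal. This takes $(nkd)^{O(kd)}$ time.

We show that the lexicographic problem with two or three centers behaves like the ordinary problem with one more center. The table is for unit weights, but our algorithm allows arbitrary weights.

| $k$ | ordinary problem | lexicographic problem |
|---|---|---|
| 1 | polynomial | polynomial [H03] |
| 2 | polynomial [M90] | **NP-hard; time $2^{O(d)}n\log n$** |
| 3 | NP-hard [M90]; time $2^{O(d)}n\log n$ [CGKMR11] | **W[1]-hard in $d$** |
| 4 | W[1]-hard in $d$ [CGKMR11] | W[1]-hard in $d$ |

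The new difficulty is that, with two centers, isolated solutions can tie on a long prefix of $Q$.

**Example 1** *Take the points $-8,-2,0,2,8$ on the line, with unit weights. The optimal pairs are $\{-4,5\}$ and $\{-5,4\}$, both of value $(4,4,3,3,2)$. Indeed, two of $-8,0,8$ share a center, so an optimal pair contains $-4$ or $4$. If the pair is $\{-4,z\}$, then $z\ge4$, and both $-8$ and $0$ have distance $4$. Unless $z=5$, one of $2$ and $8$ has distance greater than $3$.*

**Observation 1** *An algebraic computation tree that outputs an optimal pair of centers has depth $\Omega(n\log n)$, even on the line and with unit weights.*

**Proof:** Let $A,B$ be multisets of $m$ numbers in $(0,1)$. Add to Example 1 the points $-5-a$ for $a\in A$ and $5+b$ for $b\in B$. The pair $\{-4,5\}$ now has value $(4,4,3,3,2,\,1+q(A),\,q(B))$. The value of $\{-5,4\}$ is the same with $A$ and $B$ exchanged. By the argument of Example 1, no other pair is optimal. Hence the output $\{-4,5\}$ implies $q(A)\le_Lq(B)$, and the output $\{-5,4\}$ implies $q(B)\le_Lq(A)$.

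Let $A=\{i/(m+1):1\le i\le m\}$, and obtain $A^\pm$ by adding $\pm1/(3m+3)$ to its smallest element. Let $T$ be the set of $B\in(0,1)^m$ for which the algorithm returns $\{-4,5\}$ on $(A^-,B)$ and $\{-5,4\}$ on $(A^+,B)$. Every permutation of $A$ lies in $T$. Every $B\in T$ satisfies $q(A^-)\le_Lq(B)\le_Lq(A^+)$, a condition that defines $m!$ disjoint closed segments, one through each permutation. So $T$ has at least $m!$ connected components.

By Ben-Or [B83], deciding membership in a subset of $\mathbb R^m$ with $M$ components requires depth $\Omega(\log M-m)$. Two runs of the algorithm and $O(m)$ further operations decide membership in $T$. ∎

The bound carries over to every dimension by placing the customers on an axis. It differs from the $\Omega(n\log n)$ bounds of [H03], which concern reporting the sorted vector or all optimal discrete centers.

**Organization of the paper:** Section 2 replaces the centers by the radii as unknowns, and Section 3 solves the resulting *min radii problem*. Section 4 derives the algorithm for two centers. Section 5 proves the hardness results, and Section 6 closes with some remarks. Running times refer to the real RAM.

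## 2 The lex2-center problem vs. the min radii problem

For multisets of equal size, $q(A)<_Lq(B)$ holds exactly when the largest number whose multiplicities differ occurs more often in $B$. This gives the following facts. Here and below, $\le$ between vectors is coordinatewise.

**Observation 2** *(a) Removing a common sub-multiset from two multisets does not change their lexicographic comparison. (b) If $r\le r'$ and $r\ne r'$, then $Q(r)<_LQ(r')$.*

For $r\in\mathbb R^n_{\ge0}$ define two points $x(r),y(r)\in\mathbb R^d$ by

$$x_j(r)=\min_i\,(p_{ij}+r_i),\qquad y_j(r)=\max_i\,(p_{ij}-r_i). \tag{1}$$

This is the familiar placement at opposite corners used for the ordinary problem [D87], [SW96]. We call customer $i$

- *low at $r$* if $p_{ij}-r_i\le x_j(r)$ for all $j$;
- *high at $r$* if $p_{ij}+r_i\ge y_j(r)$ for all $j$.

The vector $r$ is *feasible* if every customer is low or high. The *min radii problem* is to minimize $Q(r)$ lexicographically over the feasible vectors.

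The feasible set is closed. If $r\le r'$, then $x(r)\le x(r')$ and $y(r)\ge y(r')$. Hence a customer that is low (high) at $r$ is also low (high) at $r'$.

**Theorem 1** *(a) If $r$ is feasible, then $r(\{x(r),y(r)\})\le r$.*

*(b) If $\{x^*,y^*\}$ is optimal for the lex2-center problem and $x^*\le y^*$, then its radii vector is optimal for the min radii problem.*

**Proof:** (a) By (1), a low customer $i$ is within distance $r_i$ of $x(r)$, and a high one is within distance $r_i$ of $y(r)$.

(b) Let $r^*=r(\{x^*,y^*\})$. Every $p_i$ is within $r_i^*$ of $x^*$ or of $y^*$. Since $x^*\le y^*$, in both cases $x_j^*\le p_{ij}+r_i^*$ and $y^*_j\ge p_{ij}-r_i^*$ for all $j$. Thus $x^*\le x(r^*)$ and $y^*\ge y(r^*)$. A customer served by $x^*$ satisfies $p_{ij}-r_i^*\le x_j^*\le x_j(r^*)$, so it is low. Likewise a customer served by $y^*$ is high. Hence $r^*$ is feasible. A better feasible vector would give a better pair of centers by (a). ∎

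## 3 A solution algorithm for the min radii problem

We lower all weighted radii together and freeze those that cannot decrease further. This is the progressive filling method from max-min fairness [BG92]. Our feasible set is not convex, so the method has to branch. The key point is that each branch permanently determines one of the $2d$ numbers in (1), so the number of branches does not depend on $n$.

A *state* consists of

- a level $c\ge0$;
- a set of *frozen* customers, each with a fixed radius $r_i$, while every other customer is *active* and has radius $r_i=c/\omega_i$;
- a set of *pinned* coordinates among $x_1,\dots,x_d,y_1,\dots,y_d$.

For the current vector $r$, the *contact sets* of customer $i$ are

$$J_i^x=\{j: p_{ij}-r_i\ge x_j(r)\},\qquad J_i^y=\{j:p_{ij}+r_i\le y_j(r)\}.$$

They can only grow when $r$ decreases. Customer $i$ is *secure* if at least one of the following holds:

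- (s1) $J_i^x$ or $J_i^y$ is empty;
- (s2) $i$ is frozen and low, and $x_j$ is pinned for all $j\in J_i^x$;
- (s3) $i$ is frozen and high, and $y_j$ is pinned for all $j\in J_i^y$.

Initially nothing is frozen or pinned, and $c=c_0=(\Delta+1)\max_i\omega_i$, where $\Delta$ is the diameter of the customers. All contact sets are then empty. We repeatedly apply the first applicable rule below. Freezing a customer fixes its current radius.

- **R1.** If an active customer attains the minimum or maximum in (1) for a pinned coordinate, freeze it.
- **R2.** If an active customer is not secure, freeze it.
- **R3.** If a frozen customer $i$ is not secure, branch. If $i$ is low, create a child state in which all $x_j$ with $j\in J_i^x$ are also pinned. If $i$ is high, create a child state in which all $y_j$ with $j\in J_i^y$ are also pinned.
- **R4.** If $c=0$ or no customer is active, output $r$ and end this branch.
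- **R5.** Lower $c$ to the largest $c'<c$ at which a contact set grows, or R1 applies, or $c'=0$.

The level $c'$ exists, because these are closed conditions which fail near $c$.

**Lemma 1** *The vector $r$ is feasible in every state. Each root-to-leaf path has $O(dn)$ steps, and there are at most $\binom{2d}{d}$ leaves.*

**Proof:** The initial vector is feasible, and only R5 changes $r$. When R5 is applied, all customers are secure. At levels in $(c',c]$ the contact sets do not change. At these levels the pinned coordinates are attained only by frozen customers, so they are constant.

A customer satisfying (s1) therefore stays low or high. Consider a customer satisfying (s2). For $j\in J_i^x$, both sides of $p_{ij}-r_i\le x_j(r)$ are constant, and for all other $j$ the inequality is strict. So the customer stays low. Case (s3) is symmetric. Since the feasible set is closed, $r$ is feasible at $c'$ too. In particular, R3 always creates at least one child.

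Each child in R3 pins a new coordinate, since otherwise $i$ would be secure. So a path contains at most $2d$ applications of R3, at most $n$ freezings, and at most $2dn$ additions to contact sets. Every application of R5 leads to such an addition, to a freezing, or to $c=0$. This bounds the length of a path.

Finally, a state with $a$ unpinned $x$-coordinates and $b$ unpinned $y$-coordinates has at most $\binom{a+b}{a}$ leaves below it. This follows by induction from the leaves. The bound is nondecreasing in $a$ and $b$, and a state with two children has $a,b\ge1$ and at most $\binom{a+b-1}{a-1}+\binom{a+b-1}{a}$ leaves. ∎

**Lemma 2** *Every optimal solution $r^*$ of the min radii problem is output at some leaf.*

**Proof:** Call a state *consistent* if

- $r^*\le r$;
- $r_i^*=r_i$ for every frozen customer $i$;
- every pinned coordinate has the same value at $r^*$ as at $r$.

The initial vector is feasible and $r^*$ is optimal, so $\omega_ir_i^*\le c_0$ for all $i$. Hence the initial state is consistent. We show that under R1, R2, R3 and R5 a consistent state has a consistent successor.

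*R1.* Suppose that $i$ attains the pinned coordinate $x_j$. Then $p_{ij}+r_i=x_j(r)=x_j(r^*)\le p_{ij}+r_i^*$, so $r_i^*=r_i$. The case of $y_j$ is symmetric.

*R2 and R3.* Let $i$ be the insecure customer. Both of its contact sets are nonempty. At $r^*$ it is low or high, and by symmetry we assume that it is low. Then it is low at $r$ as well. For every $j\in J_i^x$,

$$x_j(r)\;\le\;p_{ij}-r_i\;\le\;p_{ij}-r_i^*\;\le\;x_j(r^*)\;\le\;x_j(r).$$

So equality holds throughout. As $J_i^x\neq\emptyset$, we get $r_i^*=r_i$, which justifies R2. We also get $x_j(r^*)=x_j(r)$ for all $j\in J_i^x$, so the first child in R3 exists and is consistent.

*R5.* Let $r'$ be the vector at level $c'$. It is feasible by Lemma 1, so $Q(r^*)\le_LQ(r')$. The frozen customers contribute the same entries to both sides, and we remove them by Observation 2(a). All remaining entries of $Q(r')$ equal $c'$. Therefore $\omega_ir_i^*\le c'$ for every active $i$, that is, $r^*\le r'$. The frozen radii and the pinned coordinates have not changed.

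We thus reach a consistent leaf. There $r^*\le r$, the frozen radii agree with $r^*$, and any active radius is $0$. Hence $r=r^*$. ∎

**Theorem 2** *In $O(4^dd^2n\log n)$ time one can list at most $\binom{2d}{d}$ feasible vectors that include all optimal solutions of the min radii problem.*

**Proof:** We run every root-to-leaf path from the start. By Lemmas 1 and 2, it suffices to run one path in $O(d^2n\log n)$ time. For each $j$ we maintain

1. the lower envelope of the lines $c\mapsto p_{ij}+c/\omega_i$ of the active customers;
2. the minimum of $p_{ij}+r_i$ over the frozen customers;
3. the upper envelope of the lines $c\mapsto p_{ij}-c/\omega_i$ of the active customers with $j\notin J_i^x$;
4. a max-heap of the numbers $p_{ij}-r_i$ of the frozen customers with $j\notin J_i^x$.

Items 1 and 2 give $x_j(r)$. The index $j$ enters some $J_i^x$ exactly when item 3 or 4 reaches $x_j(r)$. We keep symmetric structures for $y_j$. Identical lines are stored once, with a list of their owners.

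The structure of Brodal and Jacob [BJ02] maintains a planar convex hull in $O(\log n)$ amortized time per update, and answers extreme-point and neighbor queries in $O(\log n)$ time. By duality, it returns a line attaining an envelope at a given level, and the next breakpoint of that envelope.

Thus each of the following takes $O(d\log n)$ amortized time: testing R1, freezing a customer, and finding and recording one addition to a contact set. By the proof of Lemma 1, a customer can become insecure only when one of its contact sets grows. We keep such customers in a queue and test each in $O(d)$ time. Every test either removes the customer from the queue or triggers R2 or R3.

During R5 we also pause at every breakpoint of the $4d$ envelopes. Between pauses items 1–4 are linear in $c$, so the next pause or stopping level is found in $O(d\log n)$ time.

It remains to count the pauses. After initialization, lines are only deleted from an envelope. As $c$ decreases, two distinct lines $f,g$ cannot form pieces of positive length in the order $f,g,f,g$: both would be present during the first three pieces, and would cross twice. The successive pieces therefore form a Davenport–Schinzel sequence of order 2, which has length at most $2n-1$. A pause at a breakpoint starts a new piece, unless a line is deleted from that envelope at the same level or the path ends. Hence there are $O(dn)$ pauses in all, and the time bound follows. ∎

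## 4 An $O(n\log n)$ time solution algorithm for the lex2-center problem

Consider the $2^{d-1}$ instances obtained by changing the signs of a subset of the coordinates $2,\dots,d$. These reflections preserve distances. We apply Theorem 2 to each instance, and by sorting we select a listed vector $r$ with the smallest $Q(r)$. We return $x(r)$ and $y(r)$, computed in the instance that produced $r$ and reflected back.

Let $\{x^*,y^*\}$ be any optimal pair, named so that $x_1^*\le y_1^*$. In one of the reflected instances, $x^*\le y^*$. By Theorems 1(b) and 2, the radii vector $r^*$ of this pair is listed. Hence $Q(r)\le_LQ(r^*)$, and the returned pair is optimal by Theorem 1(a). Together with Observation 1, this proves

**Theorem 3** *The weighted lex2-center problem in $\mathbb R^d$ with $l_\infty$ norm has at most $2^{d-1}\binom{2d}{d}$ optimal radii vectors, and is solvable in $O(8^dd^2n\log n)$ time. In particular, the weighted lexicographic rectilinear 2-center problem in the plane is solvable in $O(n\log n)$ time, which is optimal in the algebraic computation tree model.*

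## 5 The lex2-center and lex3-center problems in high dimension

All weights in this section are $1$. We use two standard hypotheses [IP01]. The exponential time hypothesis (ETH) excludes a $2^{o(N)}$ time algorithm for 3-SAT on $N$ variables. Its strong form (SETH) says that for every $\varepsilon>0$ there is an $\ell$ for which $\ell$-SAT has no $(2-\varepsilon)^NN^{O(1)}$ time algorithm.

We first show that the exponential factor in Theorem 3 is needed under these hypotheses.

**Theorem 4** *With $d$ part of the input, the lex2-center problem is NP-hard, even for unit weights and integer coordinates in $[-5,5]$. Under ETH it has no $2^{o(d)}n^{O(1)}$ time algorithm. Under SETH it has no $(2-\varepsilon)^dn^{O(1)}$ time algorithm for any $\varepsilon>0$.*

**Proof:** Take an $\ell$-CNF formula on $N$ variables, with $\ell$ fixed. For each set $V$ that is the variable set of a clause, list the assignments to $V$ that satisfy all clauses with variable set $V$. Encode each as a vector $\sigma\in\{0,\pm1\}^N$ with support $V$. A full assignment $s\in\{\pm1\}^N$ extends at most one listed $\sigma$ for each $V$. It satisfies the formula exactly when it extends one for every $V$. So it suffices to compute the largest number $\mu$ of listed vectors that one assignment extends.

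Let $d=N+2$, and let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$. The customers are

$$a=(5,0;0,\dots,0),\qquad b^\pm=(-5,\pm4;\pm(3,\dots,3)),$$
$$u_j^\pm=(0,0;\pm5e_j)\quad(1\le j\le N),\qquad v_\sigma=(0,0;\sigma)\quad(\sigma\text{ listed}).$$

For an assignment $s$, consider the centers $x_s=(-1,0;s)$ and $y_s=(\tfrac52,0;-\tfrac52s)$. They give the following distances:

- $4$ for the $N+2$ customers $b^\pm$ and $u_j^{s_j}$;
- $\tfrac52$ for the $N+1$ customers $a$ and $u_j^{-s_j}$;
- $1$ for $v_\sigma$ if $s$ extends $\sigma$, and $2$ otherwise.

Now take an optimal pair. All of its distances are at most $4$. If two customers are $10$ apart, a center within $4$ of one is at least $6$ from the other. Hence one center $y$ serves $a$, and the other center $x$ serves both $b^+$ and $b^-$. For the same reason there is an $s\in\{\pm1\}^N$ such that $x$ serves $u_j^{s_j}$ and $y$ serves $u_j^{-s_j}$ for every $j$.

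The customers $b^\pm$ force $x=(\xi,0;w)$ with $\xi\le-1$ and $w\in[-1,1]^N$. The customers $u_j^{s_j}$ then force $w=s$. So these $N+2$ customers have distance exactly $4$. By comparison with $\{x_s,y_s\}$, all other distances are at most $\frac52$.

The customers $a$ and $u_j^{-s_j}$ are pairwise $5$ apart, so their distances equal $\frac52$. In particular the first coordinate of $y$ is at least $\frac52$. Each $v_\sigma$ is therefore at least $\frac52$ from $y$, and it is no closer to $x$ than to $x_s$. Thus $r(\{x,y\})\ge r(\{x_s,y_s\})$, and optimality gives equality.

It follows that the optimal value has exactly $\mu$ entries equal to $1$. Since $d=N+2$ and $n=N^{O(1)}$, all three claims follow. ∎

With three centers, the number of tied solutions is no longer bounded in terms of $d$. In the next construction two centers are fixed and only cap the distances. The third ranges over a large grid of positions that tie on a long prefix of $Q$, and the remaining entries test for a clique.

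**Theorem 5** *For every fixed $k\ge3$, the lex$k$-center problem with unit weights is W[1]-hard with respect to $d$. Under ETH it has no $f(d)\,n^{o(d)}$ time algorithm, for any computable $f$.*

**Proof:** Deciding whether a graph $G$ on $\{1,\dots,N\}$ has a clique of size $h$ is W[1]-hard in $h$, and under ETH it has no $f(h)N^{o(h)}$ time algorithm [CHKX06]. We reduce from this problem, first for $k=3$. Put

$$H=6N,\quad W=8N,\quad S=20N,\quad R=40N,\quad L=100N.$$

We use $d=2h+5$ coordinates. The *main* coordinates are $\alpha,\beta$ and the $2h$ *variable* coordinates $s_1,t_1,\dots,s_h,t_h$. The last three are *selector* coordinates. In the main coordinates let

$$y^0=(-H,-1;W,\dots,W),\qquad z^0=(-H,-1;-W,\dots,-W).$$

In the selector coordinates let $g_x=(1,0,-1)$, $g_y=(-1,1,0)$ and $g_z=(0,-1,1)$. There are three kinds of customers. Unspecified coordinates are $0$.

*Frame customers.* These form three pairs:

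- $\pm(L,L;L-2N,\dots,L-2N)$, both with selectors $(L+1)g_x$;
- $y^0\pm(L,\dots,L)$, both with selectors $(L+1)g_y$;
- $z^0\pm(L,\dots,L)$, both with selectors $(L+1)g_z$.

*Ruler customers.* For each variable coordinate $j$ and each odd integer $u$ with $|u|<W$, there is a pair $A_{j,u},B_{j,u}$. Both have $\alpha=R-H$. Their $j$-coordinates are $u+R$ and $u-R$, respectively. We make one modification for each $a=1,\dots,h$: with $u_0=-2N-1$, the $t_a$-coordinate of $A_{s_a,u_0}$ is set to $-(R+u_0)$.

*Edge customers.* For all $1\le a<b\le h$ and each ordered pair $(v,w)$ of adjacent vertices, there is a customer $E_{a,b,v,w}$ with $\beta=S-1$. Its coordinates $s_a,t_a,s_b,t_b$ are

$$S-1+2v,\quad S-1-2v,\quad S-1+2w,\quad S-1-2w.$$

Altogether $n=O(h^2N^2)$.

*Step 1: the frame.* Call a triple of centers $x,y,z$ *normal* if

- their selectors are $g_x,g_y,g_z$, respectively;
- $y$ and $z$ have main coordinates $y^0$ and $z^0$;
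- $x_\alpha=x_\beta=0$, and $|x_j|\le2N$ for every variable coordinate $j$.

In a normal triple the frame customers have distance $L$. The computations in Steps 2 and 3 show that all other customers have distance at most $R$. So in an optimal triple all distances are at most $L$.

Customers from different frame pairs are at least $2L+2$ apart. Hence in an optimal triple each pair has its own center, which is within $L$ of both its members. This forces the main coordinates to be as in a normal triple, and all six frame distances to be $L$. Now reset the selectors of the centers to $g_x,g_y,g_z$. The frame distances remain $L$. No other distance increases, because every other customer already differs from every center by at least $1$ in $\alpha$ or $\beta$. So it suffices to optimize over normal triples.

As we compute next, the ruler distances then lie in $[R-H,R]$ and the edge distances in $[S-1,S]$. Since $L>R$ and $R-H>S$, the sorted vector consists of a constant frame block, then a ruler block, then an edge block.

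*Step 2: the rulers.* First ignore the modifications. The customer $A_{j,u}$ is at distance exactly $R$ from $y$, at least $R$ from $z$, and $\max\{R-H,\,R+u-x_j\}$ from $x$. Similarly, $B_{j,u}$ is at distance exactly $R$ from $z$, at least $R$ from $y$, and $\max\{R-H,\,R-u+x_j\}$ from $x$. So the pair contributes the two distances

$$R\qquad\text{and}\qquad R-\min\{H,|x_j-u|\}. \tag{2}$$

Suppose that $x_j$ is an even integer. Since $W=2N+H$, each of $1,3,\dots,H-1$ occurs exactly twice as $|x_j-u|$, and all other values exceed $H$. Therefore all $x$ with even variable coordinates give the same block $\Gamma$. If $M$ is the number of ruler pairs, then $\Gamma$ begins with $M$ entries $R$, followed by $R-1$.

If some $x_j$ is not an even integer, then $|x_j-u|<1$ for some $u$. By (2), the block is then lexicographically larger than $\Gamma$.

Now include the modifications. Without its modification, $A_{s_a,u_0}$ has distance $R+u_0-x_{s_a}$, because $1\le x_{s_a}-u_0\le H$. With the modification it is still at least $R$ from $y$ and $z$, and its distance from $x$ is

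$$R+u_0+\max\{-x_{s_a},\,x_{t_a}\}\le R-1.$$

So its distance is unchanged if $x_{s_a}+x_{t_a}\le0$, and strictly larger otherwise.

Call $x$ *regular* if its variable coordinates are even integers and $x_{s_a}+x_{t_a}\le0$ for all $a$. We have shown that the ruler block equals $\Gamma$ for regular $x$, and is lexicographically larger for all other $x$. Hence the optimum is attained by a regular $x$ with the smallest edge block.

*Step 3: the edges.* In any normal triple, $E_{a,b,v,w}$ is at distance exactly $S$ from $y$ and at least $S$ from $z$. Its distance from $x$ is

$$S-1+\max\{0,\;2v-x_{s_a},\;-2v-x_{t_a},\;2w-x_{s_b},\;-2w-x_{t_b}\}.$$

For regular $x$, its distance from the triple is therefore $S-1$ if

$$x_{s_a}=-x_{t_a}=2v\quad\text{and}\quad x_{s_b}=-x_{t_b}=2w,$$

and $S$ otherwise. So at most one edge customer for each pair $a<b$ has distance $S-1$. If there is one for every pair, the numbers $x_{s_a}/2$ are pairwise adjacent vertices. Conversely, a clique $v_1,\dots,v_h$ gives such a regular $x$ by setting $x_{s_a}=-x_{t_a}=2v_a$.

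Thus $G$ has an $h$-clique if and only if the optimal value has $\binom h2$ entries equal to $S-1$. Since $d=2h+5$, the theorem follows for $k=3$.

For $k>3$, add $k-3$ customers at distance more than $2L$ from each other and from all other customers. In an optimal solution each of them has a center of its own, and the remaining three centers solve the instance above. ∎

## 6 Concluding remarks

- The constructions also count ties. Without the customers $v_\sigma$, the instance of Theorem 4 has $2^{d-2}$ optimal radii vectors. With Theorem 3, the largest possible number of optimal radii vectors for two centers is thus $2^{\Theta(d)}$. Without the edge customers, the instance of Theorem 5 has $O(hN)$ customers and at least $(2N+1)^h$ optimal radii vectors. So for three centers no bound in terms of $d$ alone exists.

- Under ETH, Theorem 5 shows that for fixed $k\ge3$ the exponent of $n$ in the enumeration of Section 1 is optimal up to a constant factor.

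Two questions remain open. Under SETH, the best base of the exponential for two centers lies between $2$ and $8$, and we do not know its value. Also, Theorem 5 says nothing about the plane, where the ordinary rectilinear 3-center problem with unit weights takes linear expected time [SW96]. We do not know whether its lexicographic version can be solved in near-linear time.
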